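\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Gaussian Field Estimation with Mobile Sensors\\ and Little or No Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a scalar field that is a sum of Gaussian kernels of one known width, with weights bounded by $A$ and centres of bounded local density. Mobile sensors occupy a regular partition of a convex region, and their measurement errors are at most $\delta$. Each sensor sweeps one small cube and estimates its own part of the field. After $r$ rounds of communication the error is at most $\delta\exp(C+CDe^{-\beta r})$, where $D\le 1+\sqrt{\log(A/\delta)}$ and the constants do not depend on the numbers of sensors and kernels. The bound holds for the field even if the centres are unknown, and for the weights if the centres are separated. Exact measurements thus give exact estimates without communication, and $O(\log\log(A/\delta))$ rounds give error $O(\delta)$. For a lattice of centres we prove a lower bound of the same form, valid for every deterministic algorithm and every motion of the sensors within their regions.
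\end{abstract}

\section{Introduction}\label{sec:intro}

A mobile sensor network has two ways of gathering information about a field: its sensors can move, and they can exchange messages. This paper asks how far the first can replace the second when the field is a sum of Gaussian radial basis functions. Adaptive estimation of such fields was used for coverage control in \cite{schwager}. In \cite{demetriou}, a single sensor is guided so that an adaptive field estimate converges. Distributed mapping with Gaussian processes is studied in \cite{papi,king}.

Our starting point is the work of Abdul Razak, Sukumar and Chung \cite{razak}. Each of their $N$ sensors is assigned a region and visits the kernel centres in it. If every sensor estimates all $p$ weights and runs a consensus law, the estimates converge to the true weights \cite[Theorem 3]{razak}. If every sensor estimates only its own weights and does not communicate, the remaining kernels act as a disturbance, and convergence is proved only to a neighbourhood of the true weights \cite[Theorem 4]{razak}. A residual error also remains when the centres are known only approximately \cite[Propositions 2 and 3]{razak}. All these results assume exact measurements.

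Consensus estimators are available in greater generality. Switching graphs are treated in \cite{wensing}. In \cite{cao}, exponential convergence is obtained on strongly connected directed graphs under partial excitation, with every node estimating the full parameter vector. For large networks the closest result known to us is that of Cheng, Jiang and Sun \cite{cheng}. For a stable sensing matrix with off-diagonal decay, their distributed iteration converges exponentially to an estimate with error $O(\delta)$, where $\delta$ is the noise level. This guarantees error $O(\delta)$ after $O(\log(1/\delta))$ iterations. For Gaussians on a lattice, sampling sets that extend over the whole space are studied in \cite{grs,ruz}, and exponentially decaying dual functions are used in \cite{grohs}. Unknown centres are recovered by convex programming in \cite{mcdonald}, from a grid that surrounds all of them, and in \cite{eftekhari}, for finitely many positive weights on an interval.

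We replace the visits to the centres by a fine sweep of one small cube in each region. Suppose that the kernels have a common known width, taken as the unit of length, that the weights are bounded by $A$, and that the centres have bounded local density in a convex, regularly partitioned region $\Q$. Put
\begin{equation}\label{eq:D}
 D=1+\min\Big\{\diam\Q,\ \sqrt{\log(A/\delta)}\Big\}.
\end{equation}
With $O(D^n)$ measurements per sensor in dimension $n$, and $r$ rounds of communication, every sensor estimates the field in its region with error at most
\begin{equation}\label{eq:E}
 E_r=\delta\exp\big(C+CDe^{-\beta r}\big),
\end{equation}
where $C,\beta>0$ are independent of $N$ and $p$. The centres need not be known (Theorem \ref{thm:unknown}). If they are known and separated, a linear estimator recovers the sensor's own weights with the same accuracy (Theorem \ref{thm:main}).

Taking $r=0$ removes the residual error of \cite[Theorem 4]{razak}. With exact measurements, the conclusion of \cite[Theorem 3]{razak} is reached in finite time and without consensus. With noise, the error without communication is at most $\delta\exp(O(\sqrt{\log(A/\delta)}))$ as $\delta/A\to0$, however large the network is. Error $O(\delta)$ takes $O(\log\log(A/\delta))$ rounds, exponentially fewer than an exponentially convergent iteration guarantees. On a lattice, Theorem \ref{thm:lower} shows that \eqref{eq:E} is optimal apart from the values of its constants, and that visiting the centres is not enough to achieve it.

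Analyticity already implies that exact values on an open set determine the field. What has to be proved is a sharp stability estimate that is uniform in the size of the network. Unlike the results of \cite{razak,cao,cheng}, ours are specific to Gaussian kernels. The constants have not been optimized.

Section \ref{sec:problem} sets up the problem and a local measure of the estimation error. Section \ref{sec:single} analyses one sensor, and Section \ref{sec:network} the network. Section \ref{sec:unknown} treats unknown centres, Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Statement}\label{sec:problem}

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$ and $\mathbb C^n$, and $B_v=v+[-1,1]^n$ for $v\in\mathbb Z^n$. Let $\Q\subset\mathbb R^n$ be compact and convex. The unknown field is
\begin{equation}\label{eq:field}
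 \phi(x)=\sum_{j=1}^p a^j\mathcal K^j(x),\qquad \mathcal K^j(x)=e^{-|x-c_j|^2}.
\end{equation}

\begin{assumption}\label{as:field}
The centres $c_j$ are distinct points of $\Q$, each cube $B_v$ contains at most $s$ of them, and $|a^j|\le A$ for all $j$.
\end{assumption}

Any field of the form \eqref{eq:field} that satisfies Assumption \ref{as:field}, with any number of terms, is called \emph{admissible}. For $0<\Delta\le1$, it is \emph{$\Delta$-separated} if its centres are at mutual distance at least $\Delta$.

\begin{assumption}\label{as:net}
The set $\Q$ is the union of compact regions $\Q_1,\dots,\Q_N$ of diameter at most $\rho$, and $\Q_i$ contains a cube $P_i$ of side $\ell>0$. Sensor $i$ moves in $\Q_i$. The communication graph is undirected, and its edges join only sensors whose regions meet. Sensors whose regions are at distance $d$ are joined by a path of at most $\kappa(1+d)$ edges.
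\end{assumption}

This is what we mean by a regular partition. For Voronoi cells linked across common facets, as in \cite{razak}, the last condition follows from the others. Indeed, a generic segment passes from cell to cell through facets, and by comparison of volumes it meets $O(1+\text{length})$ cells.

A measurement at $x$ returns a number $y(x)$ with $|y(x)-\phi(x)|\le\delta$, where $0\le\delta\le A$. The sensors know $\Q$, $\delta$ and the constants in the assumptions. We define $D$ by \eqref{eq:D}, with $D=1+\diam\Q$ if $\delta=0$. In one \emph{round}, every sensor sends a message to each neighbour. Sensor $i$ has to estimate the field on $\Q_i$ and the parameters of the kernels centred there.

Both assumptions are in force throughout. The letters $C$ and $\beta$ denote positive constants that may change from line to line. They depend only on $n,s,\ell,\rho,\kappa$, and on $\Delta$ where separation is assumed. A constant $C_K$ may also depend on $K$. No constant depends on $N$, $p$, $A$, $\delta$, $r$ or $\diam\Q$.

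An \emph{error field} is a difference $\psi$ of two admissible fields. It has the form
\[
 \psi(x)=\int e^{-|x-\xi|^2}\,d\mu(\xi),
\]
where $\mu$ is a signed measure on $\Q$ with at most $2s$ atoms, and total variation at most $2sA$, in each $B_v$. For $x\in\mathbb R^n$ put $d\mu_x(\xi)=e^{-|x-\xi|^2}d\mu(\xi)$. Localization by Gaussian multipliers is used for a different purpose in \cite{llm}. The function $\psi$ extends to an entire function, and for $x,\eta\in\mathbb R^n$,
\begin{equation}\label{eq:fourier}
 \psi(x+\ii\eta)=e^{|\eta|^2}\int e^{2\ii\eta\cdot(\xi-x)}\,d\mu_x(\xi).
\end{equation}

Nearby atoms of $\mu$ may almost cancel, so we measure $\mu_x$ by its local moments. Fix a smooth function $\chi\ge0$, supported in $B_0$, whose translates $\chi_v=\chi(\cdot-v)$, $v\in\mathbb Z^n$, sum to one. Let $k=2s-1$ and define
\[
 u_v(x)=\max_{|\alpha|\le k}\Big|\int\chi_v(\xi)(\xi-v)^\alpha\,d\mu_x(\xi)\Big|,\qquad
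 U(x)=\max_v u_v(x),\qquad U_K(x)=\sup_{|h|\le K}U(x+h),
\]
where $\alpha$ is a multi-index and $h$ is real. Only finitely many $u_v$ are nonzero. Let $\|f\|_v$ denote the $C^k$ norm of $f$ on $B_v$.

\begin{lemma}\label{lem:moments}
For smooth $f$, $x\in\mathbb R^n$ and $|h|\le K$,
\begin{align}
 \Big|\int\chi_v f\,d\mu_x\Big|&\le C\|f\|_v\,u_v(x),\label{eq:test}\\
 u_v(x+h)&\le C_K\,e^{2h\cdot(v-x)}\,u_v(x).\label{eq:shift}
\end{align}
If $f$ is supported in the closed unit ball about $x$, then
\begin{equation}\label{eq:readout}
 \Big|\int f\,d\mu\Big|\le C\|f\|_{C^k}\,U(x).
\end{equation}
If $U(x)=0$ for some $x$, then $\mu=0$.
\end{lemma}

\begin{proof}
We use a simple form of Kergin interpolation \cite{kergin}. Given $\xi_0,\dots,\xi_l\in B_v$, there is a polynomial in $\xi-v$ of degree at most $l$ that agrees with $f$ at these points and has coefficients bounded by a constant, depending on $l$ and $n$, times $\|f\|_{C^l(B_v)}$. For $l=0$ take the constant $f(\xi_0)$. For $l>0$ write
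\[
 f(\xi)=f(\xi_0)+(\xi-\xi_0)\cdot g(\xi),\qquad g(\xi)=\int_0^1\nabla f\big(\xi_0+t(\xi-\xi_0)\big)\,dt.
\]
The $C^{l-1}$ norms of the components of $g$ are bounded by the $C^l$ norm of $f$. Interpolating these components at $\xi_1,\dots,\xi_l$ completes the induction.

There are at most $k+1$ atoms in $B_v$. Replacing $f$ by its interpolant at these atoms gives \eqref{eq:test}. Since
\[
 d\mu_{x+h}(\xi)=e^{2h\cdot(v-x)}\,e^{2h\cdot(\xi-v)-|h|^2}\,d\mu_x(\xi),
\]
inequality \eqref{eq:shift} follows from \eqref{eq:test} with $f=(\xi-v)^\alpha e^{2h\cdot(\xi-v)-|h|^2}$. For \eqref{eq:readout}, apply \eqref{eq:test} to $f(\xi)e^{|x-\xi|^2}$ and sum over the boundedly many cubes that meet its support. Finally, if $U(x)=0$, summing \eqref{eq:test} over $v$ shows that $\mu_x$ annihilates every smooth function.
\end{proof}

The next lemma compares $U$ with the complex values of $\psi$. Its second inequality is of Ingham type \cite{ingham}.

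\begin{lemma}\label{lem:compare}
There is $b=b(n,s)>0$ such that, for all $x\in\mathbb R^n$ and $K>0$,
\begin{align}
 \sup_{|\eta|\le K}|\psi(x+\ii\eta)|&\le C_K\,U_1(x),\label{eq:upper}\\
 U(x)&\le C\sup_{|\eta|\le b}|\psi(x+\ii\eta)|.\label{eq:ingham}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:fourier} and \eqref{eq:test}, the left side of \eqref{eq:upper} is at most $C_K\sum_vu_v(x)$. Given $v$, choose a unit vector $h$ with $h\cdot(v-x)=|v-x|$. Applying \eqref{eq:shift} at the point $x+h$ with displacement $-h$ gives $u_v(x)\le Ce^{-2|v-x|}U_1(x)$. Summation over $v$ proves \eqref{eq:upper}.

For $|\alpha|\le k$ write
\[
 f_\alpha(\xi):=\chi(\xi)\xi^\alpha=\int g_\alpha(\eta)e^{2\ii\eta\cdot\xi}\,d\eta,
\]
where $g_\alpha$ is a Schwartz function. Take a smooth function $\zeta$ with $0\le\zeta\le1$, supported in the unit ball and equal to one near the origin. Define $f_{\alpha,b}$ by replacing $g_\alpha(\eta)$ with $g_\alpha(\eta)\zeta(\eta/b)$. As $b\to\infty$, $f_{\alpha,b}\to f_\alpha$ in the Schwartz space, and hence
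\[
 \varepsilon_b:=\max_{|\alpha|\le k}\sum_{v}\|f_\alpha-f_{\alpha,b}\|_v\longrightarrow0.
\]
Choose $v$ and $\alpha$ with $U(x)=|\int f_\alpha(\xi-v)\,d\mu_x(\xi)|$. Integer translations permute the cubes, so \eqref{eq:test} and \eqref{eq:fourier} give
\[
 U(x)\le\Big|\int f_{\alpha,b}(\xi-v)\,d\mu_x(\xi)\Big|+C\varepsilon_bU(x)
 \le\|g_\alpha\|_{L^1}\sup_{|\eta|\le b}|\psi(x+\ii\eta)|+C\varepsilon_bU(x).
\]
Here $C$ depends only on $n$ and $s$. Fix $b$ so that $C\varepsilon_b\le1/2$.
\end{proof}

We also need to know how fast $U$ can vary. The first bound below is analogous to Hamilton's gradient estimate for bounded positive solutions of the heat equation \cite{hamilton}.

\begin{lemma}\label{lem:growth}
For $x\in\Q$ and $K>0$,
\begin{align}
 U_K(x)&\le e^{C_KD}\,U(x)+\delta,\label{eq:growth}\\
 U_K(x)&\le C_K\sup\{U(x'):x'\in\Q,\ |x'-x|\le K\}.\label{eq:convex}
\end{align}
\end{lemma}

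\begin{proof}
Let $|h|\le K$ and $R\ge K+\sqrt n$. If $|v-x|\le R$, then \eqref{eq:shift} gives $u_v(x+h)\le C_Ke^{2KR}U(x)$. If $|v-x|>R$, the definition of $u_v$ gives
\[
 u_v(x+h)\le2sA\,e^{-(R-K-\sqrt n)^2},
\]
and $u_v=0$ if in addition $R\ge\diam\Q+\sqrt n$. Let $R$ be a sufficiently large constant multiple of $D$. Whichever term attains the minimum in \eqref{eq:D}, we then have $u_v(x+h)\le\delta$ for $|v-x|>R$. This proves \eqref{eq:growth}.

Now let $x'$ be the point of $\Q$ nearest to $x+h$, and put $h'=x+h-x'$. Then $|h'|\le K$. By convexity, $|x'-x|\le K$ and $h'\cdot(\xi-x')\le0$ for every $\xi\in\Q$. Hence $h'\cdot(v-x')\le K\sqrt n$ whenever $B_v$ meets $\Q$. All other $u_v$ vanish, so \eqref{eq:shift} yields $U(x+h)\le C_KU(x')$.
\end{proof}

\section{Single Mobile Sensor}\label{sec:single}

Divide $P_i$ into $m^n$ equal subcubes. We say that sensor $i$ makes an \emph{$m$-sweep} if it measures the field at one point of each subcube, and we denote the set of these points by $Y_i$. The points may be arbitrary within their subcubes. A serpentine path through the midpoints has length less than $\ell m^{n-1}$. The cube $P_i$ need not contain any centre.

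Put $b_1=\max\{b,\rho\}$ and $\Omega_x=\{z\in\mathbb C^n:|z-x|\le b_1\}$. For $x\in\Q_i$ this ball contains $P_i$. The following is a version of a lemma of Madych and Nelson \cite{mn}. We include a proof.

\begin{lemma}\label{lem:poly}
There is a constant $\gamma\ge1$ with the following property. If $Y_i$ comes from an $m$-sweep, $x\in\Q_i$, and $T$ is a real polynomial of degree at most $d$, where $d$ is an integer with $1\le d\le m/\gamma$, then
\[
 \sup_{\Omega_x}|T|\le e^{\gamma d}\max_{Y_i}|T|.
\]
\end{lemma}

\begin{proof}
We use two classical inequalities of Bernstein. A polynomial $g$ of degree at most $d$ in one variable, with $|g|\le1$ on $[-1,1]$, satisfies $|g(z)|\le(2|z|+1)^d$ on $\mathbb C$ and $|g'(t)|\le d(1-t^2)^{-1/2}$ on $(-1,1)$.

Choose coordinates in which $P_i=P=[-1,1]^n$, and assume $T\ne0$. The first inequality, applied in each variable, gives
\[
 \sup_{\Omega_x}|T|\le e^{Cd}\sup_P|T|,\qquad \sup_P|T|\le5^{nd}\sup_{P/2}|T|.
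\]
Let $\omega(\xi)=\prod_{l=1}^n(1-\xi_l^2)$ and $G=T\omega^d$, and let $\xi^*$ maximize $|G|$ on $P$. Since $\omega\ge(3/4)^n$ on $P/2$,
\[
 |G(\xi^*)|\ge\omega_0^d\sup_P|T|,\qquad \omega_0:=(3/20)^n.
\]
Thus $\omega(\xi^*)\ge\omega_0$, and $\xi^*$ is at distance at least $\omega_0/2$ from the boundary of $P$. The polynomial $G$ has degree at most $3d$ in each variable. By the second inequality, $|\nabla G|\le Cd\,|G(\xi^*)|$ within distance $\omega_0/4$ of $\xi^*$. Some $\xi\in Y_i$ lies within $2\sqrt n/m$ of $\xi^*$. If $m/d$ exceeds a suitable constant, then $|T(\xi)|\ge|G(\xi)|\ge|G(\xi^*)|/2$. Combining these bounds proves the lemma.
\end{proof}

From now on we fix $\gamma$, put $K=1+b_1e^{\gamma+1}$, and write
\[
 V(x)=U(x)+|\psi(x)|.
\]

\begin{lemma}\label{lem:local}
Suppose that sensor $i$ makes an $m$-sweep and that the error field satisfies $|\psi|\le3\delta$ on $Y_i$. Then for every $x\in\Q_i$ and every integer $1\le d\le m/\gamma$,
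\begin{equation}\label{eq:local}
 V(x)\le C_1\big(e^{\gamma d}\delta+e^{-d}U_K(x)\big),
\end{equation}
where $C_1\ge1$ is a constant.
\end{lemma}

\begin{proof}
Let $W$ be the maximum of $|\psi|$ on the complex ball of radius $K-1$ about $x$. By \eqref{eq:upper}, $W\le CU_K(x)$. Let $T$ be the Taylor polynomial of $\psi$ at $x$ of degree $d$. Cauchy's estimate on complex lines through $x$ gives
\[
 \sup_{\Omega_x}|\psi-T|\le W\sum_{j>d}e^{-(\gamma+1)j}\le We^{-(\gamma+1)d}.
\]
Since $Y_i\subset\Omega_x$, Lemma \ref{lem:poly} yields
\[
 \sup_{\Omega_x}|\psi|\le e^{\gamma d}\big(3\delta+We^{-(\gamma+1)d}\big)+We^{-(\gamma+1)d}
 \le3e^{\gamma d}\delta+2e^{-d}W.
\]
Finally, $V(x)\le C\sup_{\Omega_x}|\psi|$ by \eqref{eq:ingham}.
\end{proof}

The last term of \eqref{eq:local} can be absorbed into the left side. This step is modelled on the proofs of spectral inequalities in the control theory of the heat equation \cite{lr,burq}, with $D$ in the role of the frequency cutoff.

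\begin{prop}\label{prop:single}
There are constants $C,C_2$ such that, if sensor $i$ makes an $m$-sweep with $m\ge CD$ and $|\psi|\le3\delta$ on $Y_i$, then
\[
 V(x)\le e^{C_2D}\delta\qquad\text{for all }x\in\Q_i.
\]
If $\delta=0$, then $\mu=0$.
\end{prop}

\begin{proof}
Substituting \eqref{eq:growth} into \eqref{eq:local} gives
\[
 V(x)\le2C_1e^{\gamma d}\delta+C_1e^{C_KD-d}\,V(x).
\]
Take $d=\lceil C_KD+\log(2C_1)\rceil$. This is at most a constant times $D$, so $d\le m/\gamma$ if $C$ is large enough. The last term is then at most $V(x)/2$, and $V(x)\le4C_1e^{\gamma d}\delta\le e^{C_2D}\delta$. For $\delta=0$ we obtain $U(x)=0$, and Lemma \ref{lem:moments} gives $\mu=0$.
\end{proof}

\begin{remark}
Proposition \ref{prop:single} uses neither the convexity of $\Q$ nor the communication graph. The same is therefore true of the upper bounds below when $r=0$.
\end{remark}

\section{Mobile Sensor Network}\label{sec:network}

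Now let every sensor make an $m$-sweep. Denote by $Y_i^r$ the union of the sets $Y_{i'}$ over all sensors $i'$ at most $r$ edges from $i$. After $r$ rounds, the measurements on $Y_i^r$ are available to sensor $i$.

\subsection{Using the measurements of nearby sensors}

The logarithm of the noise amplification in Proposition \ref{prop:single} is at most $C_2D$. We show that each further layer of sensors reduces this bound by a fixed factor, up to an additive constant.

\begin{prop}\label{prop:network}
There are constants $C_3,C,\beta$ such that, if $m\ge C_3D$, $r\ge0$, and an error field satisfies $|\psi|\le3\delta$ on $Y_i^r$, then
\[
 V(x)\le\delta\exp\big(C+CDe^{-\beta r}\big)\qquad\text{for all }x\in\Q_i.
\]
\end{prop}

\begin{proof}
Take $C_3\ge\gamma(1+C_2)$ large enough for Proposition \ref{prop:single}. That proposition settles the case $\delta=0$, so let $\delta>0$. Put $H=\max\{0,\lfloor(r/\kappa-1)/K\rfloor\}$, and for $0\le j\le H$ define
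\[
 S_j=\{x\in\Q:\dist(x,\Q_i)\le jK\},\qquad
 \lambda_j=\log\max\Big\{1,\ \sup_{S_j}V/\delta\Big\}.
\]
Every point of $S_H$ lies in the region of a sensor at most $r$ edges from $i$. For $H=0$ this sensor is $i$ itself, and for $H\ge1$ the claim follows from $\kappa(1+HK)\le r$. Hence \eqref{eq:local} holds throughout $S_H$, and Proposition \ref{prop:single} gives $\lambda_j\le C_2D$ for all $j\le H$.

Let $j<H$ and $x\in S_j$. By \eqref{eq:convex}, $U_K(x)\le C\delta e^{\lambda_{j+1}}$. Choose
\[
 d=1+\Big\lfloor\frac{\lambda_{j+1}}{1+\gamma}\Big\rfloor\le1+C_2D\le\frac m\gamma,
 \qquad \theta=\frac\gamma{1+\gamma}<1.
\]
Then $\gamma d\le\gamma+\theta\lambda_{j+1}$ and $\lambda_{j+1}-d\le\theta\lambda_{j+1}$. Inequality \eqref{eq:local} gives $V(x)\le C\delta e^{\theta\lambda_{j+1}}$, and therefore
\[
 \lambda_j\le C+\theta\lambda_{j+1}.
\]
Iteration yields $\lambda_0\le C/(1-\theta)+\theta^HC_2D$. Since $H\ge r/(\kappa K)-2$, the result follows with $\beta=\log(1/\theta)/(\kappa K)$.
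\end{proof}

\subsection{Each mobile sensor estimates its own weights}

For an admissible field and $x\in\Q$,
\[
 \sum_{|c_j-x|>R}|a^j|\mathcal K^j(x)\le Ae^{-R^2/2}\sum_je^{-|x-c_j|^2/2}\le CAe^{-R^2/2},
\]
and the sum on the left is empty if $R\ge\diam\Q$. We may therefore fix $R=CD\ge\max\{\rho,D\}$ such that
\begin{equation}\label{eq:tail}
 \sum_{|c_j-x|>R}|a^j|\mathcal K^j(x)\le\delta\qquad\text{for all }x\in\Q.
\end{equation}
Let $J_i=\{j:\dist(c_j,Y_i^r)\le R\}$. This set has $O((r+D)^n)$ elements and includes every $j$ with $c_j\in\Q_i$. Suppose that sensor $i$ knows the centres indexed by $J_i$, and form the matrix $\mathrm K=(\mathcal K^j(x))_{x\in Y_i^r,\,j\in J_i}$. For $j\in J_i$, let $e_j$ be the corresponding unit vector in $\mathbb R^{J_i}$. We use the estimator
\begin{equation}\label{eq:est}
 \hat a^j=\sum_{x\in Y_i^r}w_j(x)\,y(x),\qquad
 w_j\in\operatorname*{arg\,min}_w\ \Big(2\delta\|w\|_1+A\|\mathrm K^\top w-e_j\|_1\Big).
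\end{equation}
The minimization is a linear program that does not involve the measured values. It is bounded below, so the minimum is attained. This way of choosing a linear estimator is standard in optimal recovery \cite{mr}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:field} and \ref{as:net} hold, and let $\phi$ be $\Delta$-separated with known centres. Suppose that every sensor makes an $m$-sweep with $m\ge C_3D$. Then, for every $r\ge0$, the estimates \eqref{eq:est} formed by sensor $i$ after $r$ rounds satisfy
\[
 |\hat a^j-a^j|\le\delta\exp\big(C+CDe^{-\beta r}\big)\qquad\text{whenever }c_j\in\Q_i.
\]
The constants are independent of $N$ and $p$. In particular, the error is at most $e^{CD}\delta$ without communication, and at most $C\delta$ after $\lceil\beta^{-1}\log D\rceil$ rounds.
\end{theorem}

\begin{proof}
Let $a_J=(a^l)_{l\in J_i}$. By \eqref{eq:tail}, the vector of measurements is $y=\mathrm Ka_J+\epsilon$ with $\|\epsilon\|_\infty\le2\delta$. Thus
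\[
 \hat a^j-a^j=w_j^\top\epsilon+(\mathrm K^\top w_j-e_j)^\top a_J,
\]
and the error is bounded by the minimum value in \eqref{eq:est}. Linear programming duality gives
\begin{equation}\label{eq:dual}
 \min_w\Big(2\delta\|w\|_1+A\|\mathrm K^\top w-e_j\|_1\Big)
 =\max\big\{\tilde a^j:\|\tilde a\|_\infty\le A,\ \|\mathrm K\tilde a\|_\infty\le2\delta\big\}.
\end{equation}
For $\tilde a$ feasible on the right, $\psi=\sum_{l\in J_i}\tilde a^l\mathcal K^l$ is an error field with $|\psi|\le2\delta$ on $Y_i^r$. Apply \eqref{eq:readout} at $x=c_j$ to a smooth bump that equals one at $c_j$ and is supported within distance $\Delta/2$ of it. This gives $|\tilde a^j|\le CU(c_j)$, and Proposition \ref{prop:network} completes the proof.
\end{proof}

\begin{remark}
If the measurement points are planned in advance, the vectors $w_j$ can be computed offline. For $r=0$, a sensor then updates one running sum for each of its own weights. For $r>0$, sensor $i'$ contributes to $\hat a^j$ only through its partial sum over $Y_{i'}$. It therefore originates $O(r^n)$ numbers in total, however fine its sweep is.
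\end{remark}

\subsection{Removing the steady state error}

When the measurements are exact, $\delta$ becomes a design parameter, which can be decreased as the sweep is refined.

\begin{corr}\label{cor:exact}
Let the field and the network be as in Theorem \ref{thm:main}, with exact measurements and no communication. From an $m$-sweep, for any $m\ge1$, sensor $i$ obtains estimates with
\[
 |\hat a^j-a^j|\le CAe^{-\beta m^2}\qquad\text{whenever }c_j\in\Q_i.
\]
If $m\ge C_3(1+\diam\Q)$, it recovers the entire vector $a$ exactly. For $n=2$, a sensor moving at unit speed achieves error at most $CAe^{-\beta t^2}$ in its own weights at time $t$, and exact recovery by time $C(1+\diam\Q)$.
\end{corr}

\begin{proof}
For $m<C_3$ use the estimate zero. For $m\ge C_3$ apply Theorem \ref{thm:main} with $r=0$ and $\delta=A\exp(-(m/C_3-1)^2)$. Then $D\le m/C_3$, and the error is at most $\delta e^{Cm}\le CAe^{-\beta m^2}$.

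If $m\ge C_3(1+\diam\Q)$, take $\delta=0$ instead. Then $J_i=\{1,\dots,p\}$, and $\mathrm K$ is injective by Proposition \ref{prop:single}. The value in \eqref{eq:dual} is therefore zero for every $j$.

In the plane, perform sweeps with $m=1,2,4,\dots$ in succession. The path length up to the end of the $m$-sweep is at most $Cm$, which gives the bounds in terms of $t$.
\end{proof}

\section{Unknown Centres}\label{sec:unknown}

Error fields were allowed to have arbitrarily close centres. We can therefore compare the true field with an estimate whose centres are different. In this section the sensors know neither $p$ nor approximate positions of the centres.

Sensor $i$ selects any admissible field $\hat\phi_i$ whose centres lie within distance $R$ of $Y_i^r$ and which satisfies
\begin{equation}\label{eq:fit}
 |\hat\phi_i(x)-y(x)|\le2\delta\qquad\text{for all }x\in Y_i^r.
\end{equation}
By \eqref{eq:tail}, the part of $\phi$ indexed by $J_i$ is such a field. Hence a selection exists, and it can be taken $\Delta$-separated if $\phi$ is.

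\begin{theorem}\label{thm:unknown}
Let Assumptions \ref{as:field} and \ref{as:net} hold, and let every sensor make an $m$-sweep with $m\ge C_3D$. With suitable constants in \eqref{eq:E}, the following statements hold for every $r\ge0$.
\begin{enumerate}
\item[(a)] We have $|\hat\phi_i-\phi|\le E_r$ on $\Q_i$. If $\delta=0$, then $\hat\phi_i$ and $\phi$ have exactly the same nonzero terms.
\item[(b)] Suppose that $\phi$ and $\hat\phi_i$ are $\Delta$-separated. If $c_j\in\Q_i$ and $|a^j|>E_r$, then $\hat\phi_i$ has exactly one centre $\hat c$ with $|\hat c-c_j|<\Delta/2$. This centre and its weight $\hat a$ satisfy
\[
 |\hat a-a^j|\le E_r,\qquad |\hat c-c_j|\le E_r/|a^j|.
\]
The same holds with the roles of $\phi$ and $\hat\phi_i$ exchanged.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:fit}, the error field $\psi=\phi-\hat\phi_i$ satisfies $|\psi|\le3\delta$ on $Y_i^r$. Part (a) follows from Propositions \ref{prop:network} and \ref{prop:single}.

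For (b), take a smooth function $f$ that equals one within distance $\Delta/4$ of $c_j$ and is supported in the open ball of radius $\Delta/2$ about $c_j$. By \eqref{eq:readout} and Proposition \ref{prop:network}, there is a number $\varepsilon$ of the form \eqref{eq:E} such that
\[
 \Big|\int f\,d\mu\Big|\le\varepsilon,\qquad \Big|\int(\xi-c_j)f(\xi)\,d\mu(\xi)\Big|\le\varepsilon.
\]
Put $E_r=8\varepsilon/\Delta$, which is again of that form, and let $|a^j|>E_r$. The open ball contains no other centre of $\phi$ and at most one centre of $\hat\phi_i$. It must contain one, since otherwise $|a^j|\le\varepsilon$. The two inequalities now read
\[
 |a^j-\hat af(\hat c)|\le\varepsilon,\qquad |\hat af(\hat c)|\,|\hat c-c_j|\le\varepsilon.
\]
They imply $|a^j|\,|\hat c-c_j|\le2\varepsilon$. Hence $|\hat c-c_j|<\Delta/4$, so $f(\hat c)=1$ and $|\hat a-a^j|\le\varepsilon$. The argument is symmetric in the two fields.
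\end{proof}

\begin{remark}
The selection of $\hat\phi_i$ involves $O((r+D)^n)$ unknowns, regardless of $p$. Unlike \eqref{eq:est}, it is a nonconvex problem, and we do not claim an efficient method for solving it.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

We test the preceding bounds on a lattice. For an integer $M\ge1$, let $\Q=[-M-\frac12,M+\frac12]^n$, with known centres $\mathbb Z^n\cap\Q$. The regions are the unit cubes about the centres, and cubes that share a facet are neighbours. The assumptions hold with $s=3^n$, $\Delta=\ell=1$, $\rho=\sqrt n$ and $\kappa=n$.

Consider any deterministic algorithm by which the central sensor estimates the weight $a^0$ at the origin. Each sensor may measure anywhere in its region, adaptively and even continuously, and messages may have any size. Let $\varepsilon$ be the worst-case error over all weights in $[0,A]$ and all measurement functions $y$ with $|y-\phi|\le\delta$.

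\begin{theorem}\label{thm:lower}
On this network the following bounds hold.
\begin{enumerate}
\item[(a)] If $0<\delta\le A/e$ and the algorithm uses $r$ rounds, then
\[
 \varepsilon\ge\delta\exp\Big(\frac{De^{-4r-2}}{3\sqrt n}-1\Big).
\]
\item[(b)] If the algorithm uses $r<M$ rounds and measures only at points whose first coordinate is an integer, then $\varepsilon\ge\frac14Ae^{-r-1}$, even for $\delta=0$.
\item[(c)] If the estimate is computed from at most $S$ measurements, chosen adaptively anywhere in $\Q$, and $1\le S\le M^n$, then $\varepsilon\ge\frac12A\exp(-nS^{2/n})$, even for $\delta=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\phi_0$ be the field with all weights equal to $A/2$, and run the algorithm on $y=\phi_0$. Suppose that a field $\psi$ has weights $\tilde a$ with $\|\tilde a\|_\infty\le A/2$, and that $|\psi|\le\delta$ at all measurement points on which the output depends. The same output then occurs for both fields $\phi_0\pm\psi$ with permitted measurement errors, so
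\begin{equation}\label{eq:twopoint}
 \varepsilon\ge|\tilde a^0|.
\end{equation}
After $r$ rounds, the output depends only on measurements in the slab $|x_1|\le\tau:=r+\frac12$. Put $X=e^{2x_1}$, a substitution familiar from sampling in Gaussian shift-invariant spaces \cite{ruz}. For an integer $l$, the function $e^{-|x|^2}X^l$ is $e^{l^2}$ times the kernel centred at $(l,0,\dots,0)$.

(a) Let $\nu=\min\{M,\lfloor\sqrt{\log(A/\delta)}\rfloor-1\}\ge0$, and take
\[
 \psi(x)=\tilde a^0e^{-|x|^2}\big(1-e^{-2\tau}X\big)^\nu,\qquad \tilde a^0=\delta\exp(\nu e^{-4\tau}).
\]
In the slab we have $0\le1-e^{-2\tau}X\le1-e^{-4\tau}$, so $|\psi|\le\delta$. By the binomial theorem, the weight at the origin is $\tilde a^0$, and every weight has modulus at most
\[
 \delta e^{\nu}2^\nu e^{\nu^2}\le\tfrac12\delta e^{(\nu+1)^2}\le A/2.
\]
Since $D\le3\sqrt n(\nu+1)$, the claim follows from \eqref{eq:twopoint}.

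(b) Let $q=e^{-2}$ and take
\[
 \psi(x)=\tfrac14Ae^{-(r+1)^2}\,e^{-|x|^2}X^{-r}\prod_{j=-r}^r(1-q^jX).
\]
This vanishes whenever $x_1\in\{-r,\dots,r\}$. The $q$-binomial theorem states that
\[
 \prod_{j=0}^{d-1}(1-q^jZ)=\sum_{j=0}^d(-1)^jq^{j(j-1)/2}\binom dj_{\!q}Z^j,
 \qquad \binom dj_{\!q}=\prod_{h=1}^{j}\frac{1-q^{d-j+h}}{1-q^h}.
\]
Using it with $d=2r+1$ and $Z=q^{-r}X$, we find that the weight of $\psi$ at $(l,0,\dots,0)$ has modulus
\[
 \tfrac14Ae^{l-r-1}\binom{2r+1}{l+r}_{\!q},\qquad -r\le l\le r+1,
\]
and that all other weights vanish. The $q$-binomial coefficients lie between $1$ and $\prod_{h\ge1}(1-q^h)^{-1}<2$. Thus $\|\tilde a\|_\infty\le A/2$ and $|\tilde a^0|\ge\frac14Ae^{-r-1}$, and \eqref{eq:twopoint} applies.

(c) Let $Y$ be the set of points at which the algorithm measures when $y=\phi_0$, so that $\#Y\le S$. Apply \eqref{eq:dual} to these points and all the centres, with $\delta=0$ and with $A/2$ in place of $A$. By \eqref{eq:twopoint}, its value is at most $\varepsilon$. Hence there are numbers $w(x)$ such that
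\[
 \sum_{v\in\mathbb Z^n\cap\Q}e^{-|v|^2}\big|F(v)-\mathbf 1_{\{v=0\}}\big|\le\frac{2\varepsilon}A,
 \qquad F(v):=\sum_{x\in Y}w(x)e^{-|x|^2}e^{2x\cdot v}.
\]
Let $\nu=\lfloor S^{1/n}\rfloor\le M$, and consider the matrix $\mathrm F=(F(v-v'))$ indexed by $v,v'\in\{0,\dots,\nu\}^n$. It is a sum of at most $S$ matrices of rank one, and its order is $(\nu+1)^n>S$. It is therefore singular. In the maximum row sum norm,
\[
 1\le\|\mathrm F-I\|_\infty\le e^{n\nu^2}\,\frac{2\varepsilon}A,
\]
which proves the claim.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} and part (a) show that, as $D\to\infty$, the optimal error on the lattice without communication is $\delta e^{\Theta(D)}$. They also show that $\Theta(\log D)$ rounds are necessary and sufficient for error $O(\delta)$. Part (b) covers sensors that measure at their centres and, for $n\ge2$, sensors that move through them parallel to the second axis. These motions satisfy the trajectory hypothesis of \cite[Theorem 3]{razak}, yet error $O(\delta)$ then requires at least $\min\{M,\log(A/\delta)-O(1)\}$ rounds. Part (c), with $S=m^n$ and $m\le M$, shows that the exponent $m^2$ in Corollary \ref{cor:exact} has the best possible order.
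\end{remark}

\section{Conclusion}\label{sec:conclusion}

For Gaussian kernels of a common width, with bounded weights and bounded local density, a local sweep can replace almost all communication in a regular sensor network. Without communication, the field estimates converge exactly when there is no noise, and noise is amplified by a factor of at most $e^{O(D)}$, uniformly in the size of the network. The logarithm of this factor decays geometrically with the number of rounds until it is bounded, and the lattice example shows that it cannot in general decay faster than geometrically. We have not treated kernels of unequal widths, the sharp values of the constants, or efficient computation when the centres are unknown.

\end{document}
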